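# Minimizing Convex Signomials is Hard Only in the Original Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

A signomial can be convex in its original variables, convex in logarithmic variables, or log-log convex. Zheng, Sakos and Varvitsiotis proved that each property is strongly NP-hard to recognize, on compact domains and globally. We ask whether convexity, once promised, makes minimization easy. In five of the six cases it does. We give a polynomial-time algorithm for approximate minimization that allows coefficients of both signs, binary exponents and any number of convex signomial constraints, and that needs no certificate of convexity. Compact domains are taken to be full-dimensional polytopes containing the all-ones point. The exception is ordinary convexity on the positive orthant. There, approximating the minimum within a constant is PosSLP-hard, even without constraints and when every term is convex by itself. Unconditionally, approximate minimizers can need exponentially many bits, even in floating-point or logarithmic notation.

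## 1 Introduction

A signomial is a function

$$
f(x)=\sum_{\alpha\in A}c_\alpha x^\alpha,\qquad x^\alpha=\prod_{j=1}^n x_j^{\alpha_j},\qquad x\in\mathbb R^n_{++},
$$

with finite support $A\subset\mathbb R^n$ and nonzero real coefficients. It is a *posynomial* if all coefficients are positive. Minimizing a general signomial is NP-hard, so one looks for convexity. Zheng, Sakos and Varvitsiotis [1] distinguish ordinary convexity of $f$, *log-coordinate convexity* (of $y\mapsto f(e^y)$), and *log-log convexity* (of $y\mapsto\log f(e^y)$). They describe these as three routes to tractability, and show that each is hard to recognize.

Convexity alone, however, does not give a polynomial-time algorithm. One needs a bound on the size of an approximate minimizer, and one must be able to evaluate the function. For signomials these needs conflict. In the original variables, minimizers can be doubly exponentially large. Logarithmic variables shorten such points, but the terms of $f$ remain doubly exponentially large there, and terms of opposite sign may cancel. This raises the question that we study: *which of the three kinds of convexity suffice to minimize a signomial efficiently?*

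| Notion | Recognition [1] | Minimization, compact | Minimization, global |
|---|---|---|---|
| ordinary | strongly NP-hard | polynomial time | **PosSLP-hard** |
| log-coordinate | strongly NP-hard | polynomial time | polynomial time |
| log-log | strongly NP-hard | polynomial time | polynomial time |

*Table 1: Recognition versus approximate minimization. Domains are specified in Section 2.2.*

**Contributions.** Table 1 gives the answer. The five positive entries rest on a structural fact (Theorem 2.4). In each of these cases, after a constant is added, a convex signomial agrees with its largest monomial up to a factor $2^{\operatorname{poly}(L)}$, where $L$ is the input length. Cancellation therefore costs only polynomially many bits, however large the terms are. Section 3 turns this into an algorithm for constrained programs (Theorem 3.1). It needs no strictly feasible point and, in logarithmic coordinates, no bounding box.

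Section 4 treats the remaining case. Deciding whether a convex signomial is bounded below is PosSLP-hard, and so is approximating a minimum known to lie in $[-2,0]$ (Theorem 4.3). The instances have exponents in $\{-2,\dots,4\}$ and polynomially bounded coefficients. They are *termwise convex*, meaning that each term is convex, which can be checked from signs and exponents [2]. So convexity that is NP-hard to recognize can be exploited, while convexity that is visible by inspection can leave the problem hard. Theorem 4.4 adds an unconditional exponential lower bound on the length of approximate minimizers.

**Related work.** We know of no earlier study of minimization under a bare promise of signomial convexity. The closest result is due to Slot, Steurer and Wiedmer [3]: a globally convex polynomial with unary exponents can be approximately minimized over a polyhedron in polynomial time. We show that their theorem has an analogue for exponential sums, even with binary exponents and nonlinear constraints, and that it fails for convex Laurent polynomials on the orthant.

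For posynomials, polynomial-time algorithms and solution bounds are known; see [4, 5] and their references. Lemma 2.3 is close in spirit to the diameter bounds there, but with positive coefficients the cancellation problem does not arise. Disciplined geometric programming [6] requires an expression that certifies convexity, and relative entropy relaxations [7] give lower bounds in general. Lemma 2.2 is an elementary inequality of Turán–Nazarov type [8].

PosSLP was introduced in [9]. It reduces to exact semidefinite feasibility [10] and to approximating least solutions of monotone polynomial systems [11]. Those problems involve constraints that must hold exactly, whereas our instances have no constraints. Computing with very small signals through Taylor expansion is a known device; see [12]. Lemma 2.1 uses the scaled Newton iteration for the sign function [13].

## 2 Minimization Problems and the Cancellation Bound

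### 2.1 PosSLP: definition and gap version

A *straight-line program* of length $\ell$ specifies integers $v_0=1,v_1,\dots,v_\ell$, each later one as the sum, difference or product of two earlier ones.

**Problem 1 (PosSLP).** Given a straight-line program, decide whether $v_\ell>0$.

Polynomial time with a PosSLP oracle equals polynomial time with unit-cost exact rational arithmetic, and it contains the sum-of-square-roots problem [9]. To our knowledge, PosSLP is neither known to lie in NP nor known to be NP-hard. We use the following form, proved in Appendix A.1.

**Lemma 2.1 (Gap version).** *From an instance of PosSLP one can construct in polynomial time a program computing positive integers $U,V$ with $U/V\in[0.92,1]$ in the Yes case and $U/V\in[0.2,0.28]$ in the No case.*

### 2.2 Signomial minimization problems

Coefficients and exponents are rational and written in binary. To treat both coordinate systems together, we use a working variable $z$ and write $h(z)=f(x)$. In *logarithmic coordinates* $x=e^z$, and in *original coordinates* $x=z$. Let $o$ be the point corresponding to $x=\mathbf 1$.

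A *domain* is a full-dimensional polyhedron $\Omega\ni o$ given by rational inequalities in $z$. In logarithmic coordinates it may be unbounded, and $\Omega=\mathbb R^n$ is allowed. In original coordinates it must be a compact subset of $\mathbb R^n_{++}$. The boxes in the hardness proofs of [1] are domains. Remark 4.5 shows that some normalization of this kind is needed.

**Problem 2 (Convex-Signomial-Program).** The input is a domain $\Omega$, a rational polyhedron $Y\subseteq\Omega$, signomials $h_0,\dots,h_k$ promised to be convex in $z$ on $\Omega$, and an accuracy $\varepsilon\in\{\frac12,\frac14,\dots\}$. Put

$$
\mathrm{opt}=\inf\{h_0(z): z\in Y,\ h_1(z)\le1,\dots,h_k(z)\le1\}.
$$

Either report correctly that there is no feasible point, or output a rational $\hat z\in Y$ with

$$
h_i(\hat z)\le1+\varepsilon\quad(1\le i\le k),\qquad h_0(\hat z)\le\mathrm{opt}+\varepsilon\max\{1,\mathrm{opt}\}.
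$$

Log-log convexity implies log-coordinate convexity, so Problem 2 covers five entries of Table 1. For the sixth we ask much less.

**Problem 3 (Orthant-Minimization).** The input is a signomial $f$ promised to be convex on $\mathbb R^n_{++}$.

(i) *Boundedness:* decide whether $\inf f=-\infty$.

(ii) *Value:* under the further promise that $\min f$ is attained and lies in $[-2,0]$, compute it within $1/7$.

### 2.3 A bound on cancellation

Let $L\ge n$ be the input length, not counting $\varepsilon$. Each signomial in the input satisfies

$$
|A|\le L,\qquad \sum_\alpha|c_\alpha|\le2^L,\qquad |c_\alpha|\ge2^{-L},\qquad \|\alpha\|_1\le2^L,
$$

and distinct exponents differ by at least $2^{-2L}$ in some coordinate. Each occurrence of $\operatorname{poly}$ denotes a fixed polynomial. We measure the size of the terms by

$$
W(z)=\max\Bigl\{1,\ \max_{\alpha\in A}x^\alpha\Bigr\}.
$$

Two lemmas, proved in Appendix A, hold without convexity. The first says that a large term cannot be cancelled throughout a small cube. The second moves a point toward the origin while preserving all terms that are not negligible.

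**Lemma 2.2 (Term isolation).** *For $y\in\mathbb R^n$, $0<r\le2^{-L}$ and $\alpha\in A$,*

$$
e^{\alpha^\top y}\le\left(\frac{11L\,2^{2L}}{r}\right)^{L}\max_{\|u\|_\infty\le r}|f(e^{y+u})|.
$$

**Lemma 2.3 (Compression).** *Let a rational polyhedron $Y\subseteq\mathbb R^n$ and a finite set $\mathcal V\subset\mathbb Q^n$ have total encoding length at most $S$, where $S\ge n$. Let $T\ge1$, and let $y\in Y$ satisfy $v^\top y\le T$ for all $v\in\mathcal V$. Then there is $y'\in Y$ with $\|y'\|_\infty\le2^{\operatorname{poly}(S)}T$ and*

$$
\max\{v^\top y',-T\}=\max\{v^\top y,-T\}\qquad(v\in\mathcal V).
$$

Convexity spreads an upper bound at one point over a nearby cube, where Lemma 2.2 applies.

**Theorem 2.4 (Cancellation bound).** *There is an integer $K=2^{\operatorname{poly}(L)}$, depending only on $L$, such that every signomial $h$ convex on a domain $\Omega$ satisfies*

$$
W(z)\le K\max\{1,h(z)\}\qquad(z\in\Omega).\tag{1}
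$$

*Consequently, with $C=2^{L+1}K$,*

$$
1\le h(z)+C,\qquad W(z)/K\le h(z)+C\le 2C\,W(z)\qquad(z\in\Omega).\tag{2}
$$

*Proof.* We first work on a bounded set. Let $R\ge2$ and $Z=\Omega\cap[-R,R]^n$. In original coordinates, take $R=2^{\operatorname{poly}(L)}$ with $\Omega\subseteq[1/R,R]^n$, so that $Z=\Omega$. We claim that, for a fixed polynomial $p$,

$$
W(z)\le R^{p(L)}\max\{1,h(z)\}\qquad(z\in Z).\tag{3}
$$

On $Z$, every $\log x^\alpha$ is $\Lambda$-Lipschitz for the maximum norm, with $\Lambda=2^LR$. The full-dimensional rational polytope $\Omega\cap(o+[-1,1]^n)$ contains a cube of radius $2^{-\operatorname{poly}(L)}$. Shrink this cube toward $o$ by the factor $1/\Lambda$. We obtain a cube $Q\subseteq Z$ of radius $r_0=2^{-\operatorname{poly}(L)}/R$ on which $W\le e$, and hence $h\le3\cdot2^L$. The tangent inequality at $o$ gives $h\ge-2^L-2^{2L}R$ on $Z$.

Fix $z\in Z$, put $\tau=1/(2R\Lambda)$, and let $Q'=(1-\tau)z+\tau Q\subseteq Z$. The center $z'$ of $Q'$ is within $1/\Lambda$ of $z$, so $W(z)\le eW(z')$. By convexity, $h\le\max\{h(z),3\cdot2^L\}$ on $Q'$. With the lower bound above,

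$$
\max_{Q'}|h|\le2^{2L+1}R\max\{1,h(z)\}.
$$

In either coordinate system, $Q'$ contains all points whose logarithmic coordinates are within $r=\tau r_0/(2R)$ of those of $z'$. Since $r\le 2^{-L}$ and $1/r=2^{\operatorname{poly}(L)}R^4$, Lemma 2.2 at $z'$ gives (3). This proves (1) in original coordinates.

In logarithmic coordinates we must remove the dependence on $R$. Let $T\ge1$, and suppose that $y\in\Omega$ has $W(y)=e^{\beta^\top y}>e^T$, where $\beta\in A$. Apply Lemma 2.3 to $\Omega$ and $\mathcal V=\{\alpha-\beta:\alpha\in A\cup\{0\}\}$. The resulting point satisfies $W(y')=e^{\beta^\top y'}\ge e^T$ and

$$
\left|\frac{h(y)}{W(y)}-\frac{h(y')}{W(y')}\right|\le2^Le^{-T}.
$$

By (3), $W(y')\le B\max\{1,h(y')\}$, where $B=(2^{\operatorname{poly}(L)}T)^{p(L)}$. We can choose $T=\operatorname{poly}(L)$ so that $e^T\ge2^{L+1}B$. Then $W(y')>B$, which forces $h(y')/W(y')\ge1/B$. Hence $h(y)/W(y)\ge1/(2B)$. Any $K\ge e^T$ now satisfies (1), both at such points and at points with $W\le e^T$.

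Finally, if $h(z)\le1$, then $W(z)\le K$ and so $h(z)\ge-2^LK$. Thus $h+C\ge\max\{1,h\}$ on $\Omega$. Together with (1) and $h\le2^LW$, this gives (2). ∎

No such bound holds for ordinary convexity on the whole orthant, as $(x_1-x_2)^2$ shows.

## 3 Tractability in Logarithmic Coordinates and on Compact Domains

We use two standard algorithms. First, the Euclidean projection of a rational point onto a nonempty rational polyhedron can be computed exactly in polynomial time [14].

Second, we use the central-cut ellipsoid method [15, Theorem 3.2.1] in the following form. Given rationals $R>r>0$, it makes polynomially many queries $\zeta\in\mathbb Q^n$ of polynomial length. Each is answered with a vector $c\in\mathbb Q^n$, and the answer $c=0$ ends the run. Whatever the answers, for every $w\in[-R,R]^n$ some query satisfies

$$
c^\top(w-\zeta)\ge-r\|c\|_2.\tag{4}
$$

Otherwise every cut would retain the ball of radius $r$ about $w$, which is too large to fit in the final ellipsoid.

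**Theorem 3.1.** *Convex-Signomial-Program can be solved on a Turing machine in time polynomial in $L$ and $\log(1/\varepsilon)$. If $k=0$ and $Y=\Omega$, then $\mathrm{opt}$ is finite and can be computed within additive error $\varepsilon$ in polynomial time.*

*Proof.* Take $K$ and $C$ from Theorem 2.4, and let $W_i$ be the function $W$ for $h_i$. Put

$$
\phi_i=\log(h_i+C),\qquad \phi^\circ=\log(1+C),\qquad \delta=\frac{\varepsilon}{8(1+C)}.
$$

*Evaluation.* Termwise differentiation gives $\|\nabla h_i\|_2\le2^{\operatorname{poly}(L)}W_i$ on $\Omega$. By (2), $\|\nabla\phi_i\|_2\le\Gamma$ on $\Omega$ for some $\Gamma=2^{\operatorname{poly}(L)}\ge1$.

Given a rational $z\in\Omega$, compute a rational $M$ within $1$ of $\log W_i(z)$. The numbers $e^{-M}$ and $e^{-M}x^\alpha$ lie in $(0,e]$, and can be computed within $2^{-b}$ in time polynomial in $L$, $b$ and the length of $z$. By (2), $e^{-M}(h_i(z)+C)\ge1/(eK)$. Hence $\phi_i(z)$ and $\nabla\phi_i(z)$ can also be computed within $2^{-b}$ in polynomial time.

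*Solution bound.* We find $R$ of polynomial length such that for every feasible $z^*$ there is $w\in Y_R:=Y\cap[-R,R]^n$ with

$$
\phi_0(w)\le\phi_0(z^*)+\delta,\qquad \phi_i(w)\le\phi^\circ+\delta\quad(i\ge1).\tag{5}
$$

In original coordinates, take $R$ bounding $\Omega$ and $w=z^*$.

In logarithmic coordinates, let $T=\lceil\log(2^LK/\delta)\rceil$. By (1), $\alpha^\top z^*\le T$ for all exponents $\alpha$ of $h_1,\dots,h_k$. Lemma 2.3 for these exponents gives $w_1\in Y$ with $\|w_1\|_\infty\le R_1=2^{\operatorname{poly}(L)}T$. Each of their monomials changes by at most $e^{-T}$, so $h_i(w_1)\le1+\delta$ for $i\ge1$. If $h_0(w_1)\le h_0(z^*)$, take $w=w_1$. Otherwise (1) gives

$$
W_0(z^*)\le K\max\{1,h_0(w_1)\}\le e^{T'},\qquad T'=T+2^LR_1.
$$

Now apply Lemma 2.3 to $z^*$ with $T'$ and the exponents of all of $h_0,\dots,h_k$. This gives $w\in Y$ with $\|w\|_\infty\le2^{\operatorname{poly}(L)}T'$ and $|h_i(w)-h_i(z^*)|\le\delta$ for all $i$. In both cases (5) follows, since $h_i+C\ge1$.

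*Algorithm.* If $Y_R$ is empty, report infeasibility. Otherwise run the ellipsoid method with $r=\delta/(20\Gamma)$. At a query $\zeta$, let $z$ be its projection onto $Y_R$.

1. If $\|\zeta-z\|_2>r$, answer $c=\zeta-z$.
2. Otherwise estimate each $\phi_i(z)-\phi^\circ$ within $\delta$. If the estimate exceeds $3\delta$ for some $i\ge1$, select that $i$. If not, record $z$ and select $i=0$. Answer with a vector $c$ within Euclidean distance $\delta/(10nR)$ of $\nabla\phi_i(z)$.

At the end, output the recorded point $\hat z$ with the least estimate for $i=0$. If no point was recorded, report infeasibility. The running time is polynomial.

*Correctness.* Every recorded point has $\phi_i\le\phi^\circ+4\delta$ for $i\ge1$. Since $e^{4\delta}\le1+8\delta$, it satisfies $h_i\le1+\varepsilon$.

Let $z^*$ be feasible, take $w$ from (5), and consider a query satisfying (4). It was not answered in step 1, because there $c^\top(w-\zeta)\le-\|c\|_2^2<-r\|c\|_2$. So $\|\zeta-z\|_2\le r$, and the selected index satisfies

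$$
\nabla\phi_i(z)^\top(w-z)\ge-2r\|c\|_2-\frac{\delta}{10nR}\cdot2nR\ge-\frac{2\delta}{5},
$$

where we used $\|c\|_2\le2\Gamma$. The tangent inequality for the convex function $h_i+C$ gives

$$
e^{\phi_i(w)-\phi_i(z)}\ge1+\nabla\phi_i(z)^\top(w-z)>e^{-\delta}.
$$

Thus $\phi_i(z)<\phi_i(w)+\delta$. If $i\ge1$, then (5) gives $\phi_i(z)<\phi^\circ+2\delta$, contradicting the selection rule. Hence $i=0$, the point $z$ was recorded, and $\phi_0(\hat z)\le\phi_0(z)+2\delta\le\phi_0(z^*)+4\delta$. Therefore

$$
h_0(\hat z)\le h_0(z^*)+8\delta\,(h_0(z^*)+C)\le h_0(z^*)+\varepsilon\max\{1,h_0(z^*)\}.
$$

Taking the infimum over $z^*$ proves the first assertion.

If $k=0$ and $Y=\Omega$, then $-C\le\mathrm{opt}\le h_0(o)\le2^L$. Run the algorithm with accuracy $2^{-L-1}\varepsilon$, and recover $h_0(\hat z)$ within $\varepsilon/2$ from $\phi_0(\hat z)$. ∎

## 4 Unconstrained Hardness for Ordinary Convexity

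We first build a termwise convex signomial whose tiny minimum encodes the output of a straight-line program. We then magnify this minimum by taking the perspective $tE(x/t)$, which preserves ordinary convexity term by term.

A *reciprocal network* on $N$ nodes is a strictly lower triangular matrix of rational weights $w_{kj}\ge0$ whose row sums and column sums are at most $1/20$. Define

$$
\rho_1(x)=\frac9{10},\qquad \rho_k(x)=1+\sum_{j<k}w_{kj}\left(\frac1{x_j}-1\right)\quad(k\ge2).
$$

Each $\rho_k$ is a posynomial with constant term at least $9/10$. The equations $x_k^*=\rho_k(x^*)$ recursively determine a point $x^*\in[0.9,1.1]^N$. The *signal* at node $k$ is $s_k=1/x_k^*-1$.

A natural penalty for these equations is $\sum_k(x_k-\rho_k)^2$, but it contains nonconvex terms $-x_k/x_j$. Dividing each square by $x_k$ removes them:

$$
F(x)=\sum_{k=1}^N\frac{(x_k-\rho_k(x))^2}{x_k}=\sum_{k=1}^N\left(x_k+\frac{\rho_k(x)^2}{x_k}-2\rho_k(x)\right).\tag{6}
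$$

The nonconstant negative terms are now multiples of $1/x_j$, and they are absorbed by the term $1/x_j$ in $\rho_j^2/x_j$. To read the signal at a node $j$, define its *readout*

$$
E(x)=6F(x)+\frac{(1-x_j)^3}{x_j^2}.
$$

**Lemma 4.1 (Readout).** *Let $E$ be the readout of a node $j$ whose signal $\sigma$ satisfies $|\sigma|\le1/10$.*

*(a) $E$ is a negative constant plus a positive combination of the variables $x_k$ and of monomials $x^{-\gamma}$ with $\gamma\in\{0,1,2\}^N$ and $1\le\|\gamma\|_1\le3$. In particular, it is termwise convex.*

*(b) $E$ attains its minimum, and $\sigma^3-6\sigma^4\le\min E\le E(x^*)\le\sigma^3$.*

*(c) If $E(x)<0$, then $-3|\sigma|<1/x_j-1<0$.*

**Lemma 4.2 (Simulation).** *Let $a_1,a_2$ be nonzero values of a straight-line program of length $\ell$, and let $m\ge1$ be an integer. In time $\operatorname{poly}(\ell,m)$ one can construct an integer $1/\theta=O(\ell)$ and a reciprocal network with $O(\ell^2+m)$ nodes, with the following properties. Each row has at most two nonzero weights, and all weights are integer multiples of $\theta^2$. For some real $u>0$, the signals $\sigma_1,\sigma_2$ of two designated nodes satisfy*

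$$
\left|\frac{\sigma_1}{\theta^4a_1^2u^2}-1\right|\le10^{-3},\qquad
\left|\frac{\sigma_2}{a_2u}-1\right|\le10^{-3},\qquad
|\sigma_1|,|\sigma_2|\le10^{-3}\,2^{-2^m}.
$$

Both lemmas are proved in Appendix B. We write $E_1,E_2$ for the readouts of the two designated nodes.

**Theorem 4.3.** *Both variants of Orthant-Minimization are PosSLP-hard. This holds for termwise convex signomials with exponents in $\{-2,\dots,4\}$ whose coefficients have polynomially bounded numerators and denominators. Variant (i) needs only one negative term and variant (ii) only two, and these terms are linear.*

*Proof.* For (i), extend the given program to compute $a_2=1-2v_\ell$. This integer is nonzero, and it is negative exactly in the Yes case. Apply Lemma 4.2 with $a_1=1$ and $m=1$, and set

$$
f(x,t)=tE_2(x/t).
$$

By Lemma 4.1(a), the terms of $f$ are one negative multiple of $t$ and positive multiples of the $x_k$ and of monomials $t^{1+\|\gamma\|_1}x^{-\gamma}$. Each is the perspective of a convex function, so each is convex. The coefficients have common denominator $100\theta^{-4}$ and magnitude $O(N)$. By Lemma 4.1(b), $\min E_2$ has the sign of $a_2$. Hence $\inf f=-\infty$ in the Yes case and $\inf f=0$ in the No case.

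For (ii), take $U,V$ from Lemma 2.1, and apply Lemma 4.2 with $a_1=V$, $a_2=-U$ and $m=1$. On two disjoint copies $x,x'$ of the network variables, define

$$
f(x,x',t_1,t_2)=t_1E_1(x/t_1)+t_2E_2(x'/t_2)+\kappa\,\frac{t_2^4}{t_1^2},\qquad \kappa=\frac{\theta^{-24}}{64}.\tag{7}
$$

The last term is convex, being a multiple of the square of the positive convex function $t_2^2/t_1$. So $f$ has the required form.

Put $\lambda_1=\min E_1$ and $\lambda_2=-\min E_2$. Both are positive by Lemma 4.1(b). Minimizing (7) over $x,x'$ leaves $\lambda_1t_1-\lambda_2t_2+\kappa t_2^4/t_1^2$. With $\nu=\lambda_2^4/(64\kappa\lambda_1^2)$, the AM–GM inequality gives

$$
\frac{\lambda_1t_1}{2}+\frac{\lambda_1t_1}{2}+\kappa\frac{t_2^4}{t_1^2}+\nu\ \ge\ \lambda_2t_2,
$$

with equality at $t_1=2\nu/\lambda_1$ and $t_2=4\nu/\lambda_2$. Thus $f$ attains its minimum, which is $-\nu=-\theta^{24}\lambda_2^4/\lambda_1^2$.

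By Lemma 4.1(b), each $\lambda_i$ equals $|\sigma_i|^3$ up to relative error $0.003$. By Lemma 4.2, $\sigma_1$ and $|\sigma_2|$ equal $\theta^4V^2u^2$ and $Uu$ up to relative error $0.001$. The powers of $u$ and $\theta$ cancel in $\nu$. Six errors of the first kind and eighteen of the second leave

$$
0.95\,(U/V)^{12}\le-\min f\le1.05\,(U/V)^{12}.\tag{8}
$$

Hence $\min f\in[-1.05,-1/3]$ in the Yes case and $\min f\in[-10^{-6},0)$ in the No case. An approximation within $1/7$ separates the two. ∎

The same construction gives a lower bound that needs no complexity assumption. Large coordinates alone could be handled by floating-point or logarithmic notation. Here the obstacle is relative precision.

**Theorem 4.4.** *For each $m\ge1$ there is a termwise convex signomial $f$ with the following properties. It has $O(m)$ variables and terms, exponents in $\{-2,\dots,4\}$, and coefficients with numerators and denominators $O(m)$. Its minimum is attained and lies in $[-1.05,-0.95]$. Every point with $f<0$ has two coordinates whose ratio $\omega$ satisfies*

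$$
0<1-\omega<2^{-2^m}.
$$

*Consequently, any point with value within $1/2$ of the minimum needs $\Omega(2^m)$ bits, whether its coordinates are written as fractions, as binary floating-point numbers, or as exponentials of fractions.*

*Proof.* Use (7) with $U=V=1$ and the given $m$. Then $\theta$ is constant, and (8) locates the minimum. Since $E_1>0$, a point with $f<0$ has $E_2(x'/t_2)<0$. Lemma 4.1(c) gives the bound for $\omega=t_2/x'_j$, where $j$ is the second designated node.

Suppose that both coordinates have the form $(p/q)2^d$, with positive integers $p,q<2^b$ and any integer $d$. Then $\omega$ is a fraction whose numerator or denominator is below $2^{2b}$. As $\omega>1/2$, the denominator is below $2^{2b+1}$, so $1-\omega>2^{-2b-1}$.

Suppose instead that their logarithms are fractions with denominators below $2^b$. Then $2^{-2b}<|\log\omega|\le2(1-\omega)$. In both cases $2b+1>2^m$. ∎

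**Remark 4.5 (Limits of Theorem 3.1).** In the proof of Theorem 4.3(i), $E_2=P-c$ for a rational $c$ and a posynomial $P$ that is convex in all three senses. Deciding whether $\min P<c$ is therefore PosSLP-hard, globally and on any box containing $[0.9,1.1]^N$. So the exact threshold problem is PosSLP-hard in all six cases.

The conditions on a domain cannot simply be dropped either. The signal $\sigma_2$ is a nonzero rational obtained by polynomially many arithmetic operations, so $|\sigma_2|\ge2^{-2^{\operatorname{poly}(\ell)}}$. For a suitable integer $D=2^{\operatorname{poly}(\ell)}$, the signomial $x_0^DE_2(x)$ is convex on $\{2\}\times[1/2,2]^N$. Its minimum there is at most $-1$ in the Yes case and at least $1$ in the No case.

## 5 Conclusion

Convexity in logarithmic coordinates limits cancellation among the terms of a signomial. This suffices for polynomial-time approximate minimization, although the property is NP-hard to recognize. Ordinary convexity limits cancellation on normalized compact domains, but on the orthant it leaves room to encode arbitrary exact arithmetic, even when every term is convex. We have not proved a matching upper bound for that case, and we do not know whether Orthant-Minimization can be solved in polynomial time with a PosSLP oracle.

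## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

Put $M_j=2^{2^{\ell+1-j}}$ for $0\le j\le\ell+1$. The integer $z_0=2v_\ell-1$ is positive exactly in the Yes case, and $1\le|z_0|\le M_0$. Define

$$
z_{j+1}=\frac{z_j+1/z_j}{2M_{j+1}}.
$$

This preserves the sign. If $|z_j|\in[1/M_j,M_j]$, then $|z_j+1/z_j|/2\in[1,M_j]$. Since $M_j=M_{j+1}^2$, it follows that $|z_{j+1}|\in[1/M_{j+1},M_{j+1}]$.

The last iterate $z$ has $|z|\in[1/2,2]$, so $|z|/(1+z^2)\in[0.4,0.5]$. By tracking numerators and denominators, a program of length $O(\ell)$ computes integers $p,q$ with $z=p/q$. Take $U=3(p^2+q^2)+4pq$ and $V=5(p^2+q^2)$. Then $U/V=\frac35+\frac45\cdot\frac{z}{1+z^2}$ lies in the required interval. ∎

### A.2 Proof of Lemma 2.2

For each $\beta\in A\setminus\{\alpha\}$, choose a coordinate $j$ with $|\alpha_j-\beta_j|\ge2^{-2L}$, and let $u_\beta$ be $r/L$ times the $j$th unit vector. Consider the operator

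$$
(D_\beta g)(y)=g(y+u_\beta)-e^{\beta^\top u_\beta}g(y).
$$

It multiplies $e^{\gamma^\top y}$ by $e^{\gamma^\top u_\beta}-e^{\beta^\top u_\beta}$. Applied to $g(y)=f(e^y)$, the product of all the $D_\beta$ therefore leaves only

$$
c_\alpha e^{\alpha^\top y}\prod_{\beta\ne\alpha}\bigl(e^{\alpha^\top u_\beta}-e^{\beta^\top u_\beta}\bigr).
$$

Since $|\gamma^\top u_\beta|\le1$ for all $\gamma\in A$, each factor in the product has absolute value at least $2^{-2L}r/(eL)$.

Expanding the operators writes the same quantity as a combination of values $g(y+u)$ with $\|u\|_\infty\le r$. The absolute values of its coefficients sum to at most $(1+e)^{|A|-1}$. The lemma follows from $e(1+e)<11$, $|c_\alpha|\ge2^{-L}$ and $|A|\le L$. ∎

### A.3 Proof of Lemma 2.3

To the inequalities defining $Y$, add the equation $v^\top y'=v^\top y$ for each $v\in\mathcal V$ with $v^\top y>-T$, and the inequality $v^\top y'\le-T$ for each other $v$. The resulting polyhedron contains $y$. Its matrix is rational of length $\operatorname{poly}(S)$, and its right-hand sides are real numbers of absolute value at most $2^ST$.

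A minimal face of this polyhedron is the full solution set of a linearly independent subsystem taken with equality. Choose a nonsingular maximal square submatrix of that subsystem and set the other coordinates to zero. By Cramer's rule, the resulting point has $\|y'\|_\infty\le2^{\operatorname{poly}(S)}T$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

(a) The function $\rho_k^2/x_k$ is a nonnegative combination of $1/x_k$, $1/(x_ix_k)$ and $1/(x_ix_{i'}x_k)$ with $i,i'<k$. By (6) and the bound on column sums, the coefficient of each $1/x_k$ in $F$ is at least $0.9^2-2/20=0.71$. So only the constant term of $F$ is negative, and it is at most $-1.8$. Adding

$$
\frac{(1-x_j)^3}{x_j^2}=x_j^{-2}-3x_j^{-1}+3-x_j
$$

to $6F$ changes none of these signs. Each monomial $x^{-\gamma}$ is convex, as the exponential of the convex function $-\sum_k\gamma_k\log x_k$.

(b) Every $x_k$ and every $1/x_k$ has a positive coefficient in $E$. The sublevel sets are therefore compact, and the minimum is attained. Since $F(x^*)=0$, we have $E(x^*)=\sigma^3/(1+\sigma)\le\sigma^3$.

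For the lower bound, write $s=1/x_j-1>-1$ and $d=s-\sigma$. The function $F-1/(2x_j)$ is still termwise convex. Also $\nabla F(x^*)=0$, because $F\ge0$. The tangent inequality for $F-1/(2x_j)$ at $x^*$ reads

$$
2F(x)\ge\frac1{x_j}-\frac1{x_j^*}+\frac{x_j-x_j^*}{(x_j^*)^2}=\frac{d^2}{1+s}.
$$

Hence

$$
(1+s)E(x)\ge3d^2+s^3=\sigma^3+3\sigma^2d+(3+s+2\sigma)d^2.\tag{9}
$$

Put $\lambda=\sigma^3-6\sigma^4$. We have $3+s+2\sigma\ge1$ and $|3\sigma^2-\lambda|\le4\sigma^2$, so

$$
(1+s)(E(x)-\lambda)\ge d^2+(3\sigma^2-\lambda)d+5\sigma^4+6\sigma^5\ge(|d|-2\sigma^2)^2\ge0.
$$

(c) If $E(x)<0$, then (9) gives $s<0$ and $3d^2<|s|^3<s^2$. Thus $|s|-|\sigma|<|s|/\sqrt3$, which implies $|s|<3|\sigma|$. ∎

### B.2 Proof of Lemma 4.2

Let $\mu(t)=-t/(1+t)$. The signals of a network satisfy $s_1=1/9$ and $s_k=\mu(\sum_jw_{kj}s_j)$ for $k\ge2$. Each of the following maps is realized by a bounded number of nodes with at most two inputs each:

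$$
\begin{aligned}
\mathrm{Add}(s,t)&=\mu\bigl(\theta\,\mu(\theta s+\theta t)\bigr),\\
\mathrm{Sub}(s,t)&=\mu\bigl(\theta\,\mu(\theta s)+\theta^2t\bigr),\\
\mathrm{Sq}(s)&=\mu\bigl(\theta\,\mathrm{Sub}(s,s)\bigr)=\frac{\theta^4s^2}{1+\theta s+(\theta^3-\theta^4)s^2},\\
\mathrm{Mul}(s,t)&=\mathrm{Sub}\bigl(\mathrm{Sq}(\mathrm{Add}(s,t)),\ \mathrm{Sq}(\mathrm{Sub}(s,t))\bigr).
\end{aligned}
$$

*Formal simulation.* Regard one input signal $\xi$ as an indeterminate. A *unit* is a monomial $u=c\xi^d$ with $c>0$ and $d\ge1$. A signal *carries $a$ in the unit $u$* if its power series is $au+O(\xi^{d+1})$. Suppose that $s,t$ carry $a,b$ in the unit $u$. Since $\mu(t)=-t+O(t^2)$ and $(a+b)^2-(a-b)^2=4ab$:

- $\mathrm{Add}(s,t)$ and $\mathrm{Sub}(s,t)$ carry $a+b$ and $a-b$ in the unit $\theta^2u$;
- $\mathrm{Sq}(s)$ carries $a^2$ in the unit $\theta^4u^2$;
- $\mathrm{Mul}(s,t)$ carries $ab$ in the unit $4\theta^{10}u^2$.

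Initially $\xi$ carries $v_0=1$ in the unit $\xi$. We keep all values computed so far in one common unit. At an addition or subtraction, apply the corresponding map, and pass every earlier value through $\mathrm{Add}(\cdot,0)$. At a multiplication, apply $\mathrm{Mul}$, and multiply every earlier value by $v_0$.

Let $u$ be the final unit. Let $\sigma_2$ be the signal carrying $a_2$, and let $\sigma_1$ be $\mathrm{Sq}$ of the signal carrying $a_1$. Their leading terms are $a_2u$ and $\theta^4a_1^2u^2$.

This uses $N_0=O(\ell^2)$ nodes, wired in a way that does not depend on $\theta$. Each signal is used at most $\Delta=O(\ell)$ times, where we take $\Delta\ge2$. With $\theta=1/(20\Delta)$, all row and column sums are at most $1/20$.

*From series to numbers.* Every signal can be written as $P/Q$ with $P,Q\in\mathbb Z[\xi]$, $P(0)=0$ and $Q(0)\ne0$. Indeed, suppose that a node has inputs $P_1/Q_1$ and $P_2/Q_2$ with weights $n_1\theta^2$ and $n_2\theta^2$, where $n_1,n_2\in\{0,1,1/\theta\}$. Then we may take

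$$
P=-(n_1P_1Q_2+n_2P_2Q_1),\qquad Q=\theta^{-2}Q_1Q_2-P.
$$

If the input polynomials have coefficient $\ell_1$-norm at most $H'$, these have norm at most $3\theta^{-2}H'^2$. So all the polynomials have norm at most $H=(3\theta^{-2})^{2^{N_0}}$.

Now let

$$
0<\xi\le10^{-4}\,2^{-2^m}/H.\tag{10}
$$

The lowest-order coefficient of each nonzero polynomial is a nonzero integer. The polynomial therefore equals its lowest-order term up to relative error $H\xi\le10^{-4}$. It follows that no denominator vanishes, that $\sigma_1$ and $\sigma_2$ equal their leading terms up to relative error $10^{-3}$, and that $|\sigma_i|\le2H\xi\le10^{-3}2^{-2^m}$.

*Producing $\xi$.* For $s>0$ we have $0<\mathrm{Sq}(s)\le s^2$. Applying $\mathrm{Sq}$ to $s_1=1/9$ a total of $q$ times gives a signal $\xi$ with $0<\xi\le9^{-2^q}$. This satisfies (10) for a suitable $q=O(\ell^2+m)$. Within this chain each signal is used at most twice, so the bounds on row and column sums still hold. ∎
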